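\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{Algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bp}{\mathcal{B}_{\mathrm p}}
\newcommand{\Pip}{\Pi_{\mathrm p}}
\newcommand{\tPip}{\tilde\Pi_{\mathrm p}}
\newcommand{\Xin}{\Xi_{\mathrm{in}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{On terminal ingredients from noisy data:\\ horizon-independent guarantees for linear data-driven MPC\\ with compact convex constraints}
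\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We propose a model predictive control (MPC) scheme for an unknown controllable and observable linear system whose inputs and outputs must stay in compact convex neighborhoods of the setpoint.
The scheme uses noisy input-output data, noise bounds, and an upper bound on the lag.
Its terminal ingredients come from a Riccati equation that is solvable for any number of outputs and any system order.
Suppose that a computable noise level $\delta$ is below a threshold that does not depend on the horizon.
We prove that initial feasibility then implies recursive feasibility, constraint satisfaction, and exponential input-to-state stability with respect to the online noise alone.
For horizons of at least a multiple of $\log(1/\delta)$, the region of attraction contains the maximal control invariant set scaled by $1-O(\delta)$.
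Without online noise, the closed-loop cost from any fixed state in the relative interior of this set is within $O(\delta)$ of the infinite-horizon optimum.
For $N$ uniformly exciting samples with zero-mean uncorrelated output noise of any fixed variance, and no online noise, both losses are $O(N^{-1/2})$ at any fixed confidence level.
An example shows that no controller can improve these orders in general.
\end{abstract}

\section{Introduction}
By a result of \citet{willems}, one sufficiently rich experiment spans all trajectories of a controllable linear time-invariant (LTI) system.
Hence, measured data can replace the model in model predictive control (MPC), see \citet{yangli,coulson,ber21a}.
For exact data, \citet[Theorem~8]{ber21b} show that such a scheme, equipped with a terminal cost and a terminal set, has the three classical properties:
if it is initially feasible, then it remains feasible, it satisfies the input and output constraints, and it is exponentially stabilizing.
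Their design of the terminal ingredients needs $pl=n$, where $p$ is the number of outputs, $l$ the length of the past window, and $n$ the system order.
They leave the case $pl\neq n$ open and conjecture practical stability for noisy data.

Several works have since treated noise.
The closest is that of \citet{yang26}, who prove recursive feasibility and practical exponential stability of a one-step scheme with terminal ingredients.
They consider input constraints only, and their design is conditional on the feasibility of a semidefinite program.
\citet{li26} allow output constraints for systems of known order, and \citet{wang26} allow them for state measurements or for single-input single-output systems of known order.
Both obtain convergence to a neighborhood of the setpoint.
Earlier results on practical stability and constraint tightening are due to \citet{ber20,ber22,bongard,kloeppelt}.
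All these schemes use Hankel matrices whose depth grows with the horizon.
\citet{bold} obtain exponential stability under proportional errors of an input-output model, using a long horizon in place of terminal ingredients.
For unconstrained feedback design, the condition $pl=n$ has been removed by \citet{alsalti,li24,kristovic}.
Maximal invariant sets are computed from exact data by \citet{oneill}, and suboptimality bounds for safe linear or affine policies learned from noisy data are given by \citet{dean,furieri}.

In this paper, we prove all three properties for a modified one-step scheme with noisy data, and we determine the order of the loss caused by the noise.
The system is controllable and observable, and the constraint sets are compact, convex, and contain the setpoint in their interior.
The noise level $\delta$, which combines the offline noise-to-signal ratio with the online noise bound, must be below a threshold that is independent of the horizon $L$.
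Under these assumptions, we obtain the following results.
\begin{enumerate}
\item For every $L\geq1$, initial feasibility implies recursive feasibility, satisfaction of the input and output constraints, and exponential input-to-state stability (Theorem~\ref{thm:stab}). The offline noise causes no offset.
\item The terminal ingredients exist without any condition on $pl$ (Proposition~\ref{prop:term}). The order $n$ need not be known in advance, and persistence of excitation of order $l+1+n$ suffices for all horizons.
\item If $L$ is at least a multiple of $\log(1/\delta)$, the region of attraction is within a factor $1-O(\delta)$ of what any controller can achieve with the exact model. Without online noise, the excess cost from a fixed interior state is $O(\delta)$ (Theorem~\ref{thm:opt}).
\item Zero-mean uncorrelated offline output noise need not be small. With $N$ uniformly exciting samples and no online noise, $\delta=O(N^{-1/2})$ at any fixed confidence level (Corollary~\ref{cor:random}).
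\item In the worst case, the orders $\delta$ and $N^{-1/2}$ cannot be improved by any controller (Proposition~\ref{prop:lower}).
\end{enumerate}
To our knowledge, neither a noise threshold independent of the horizon nor matching bounds for the region of attraction were previously available for MPC from noisy input-output data.

The scheme builds on several known ideas.
Slack variables and regularization go back to \citet{coulson,ber21a}, and their reading as a soft projection is studied by \citet{sasfi}.
Splitting the prediction into short segments is due to \citet{odwyer}.
Constraint tightening with a deadbeat correction follows \citet{chisci,richards}.
Our main observation is that, with maximally overlapping segments, the regularized problem is an exact optimal control problem for a \emph{known} shift register, so its terminal cost can be computed without a model.
We then show that each prediction is close to a true trajectory, with an error that does not accumulate along the horizon.

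Section~\ref{sec:prelim} states the setting and derives the required bounds from the data.
Section~\ref{sec:mpc} contains the scheme, its guarantees, and the design of the terminal ingredients.
The lower bounds are proved in Section~\ref{sec:example}, and Section~\ref{sec:concl} concludes.

\subsubsection*{Notation}
The set $\I_{[a,b]}$ consists of the integers from $a$ to $b$.
The norm $\nm{\cdot}$ is the Euclidean or spectral norm, and $\nm{x}_P^2\coloneqq x^\top Px$.
The $i$-th largest singular value of $X$ is $s_i(X)$, and $X^\dagger$ is the Moore--Penrose inverse.
Stacked vectors are written as $(a,b)$, and $x_{[a,b]}\coloneqq(x_a,\dots,x_b)$.
For $\{x_k\}_{k=0}^{N-1}$, the Hankel matrix $H_j(x)$ has the columns $x_{[k,k+j-1]}$, $k\in\I_{[0,N-j]}$.
The signal is persistently exciting of order $j$ if $H_j(x)$ has full row rank.

\section{Preliminaries}\label{sec:prelim}
We first recall the data-based description of the system (Section~\ref{sec:param}) and state the problem (Section~\ref{sec:setting}).
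Section~\ref{sec:bounds} provides the estimates on which the analysis rests.

\subsection{Data-driven system parametrization}\label{sec:param}
The plant is
\begin{align}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{align}
with $x_k\in\R^n$, $n\geq1$, $u_k\in\R^m$, and $y_k\in\R^p$.
It is controllable and observable, and its matrices are unknown.
We are given an upper bound $l\geq1$ on the lag, i.e., the matrix with block rows $C,CA,\dots,CA^{l-1}$ has rank $n$.

A \emph{sequence} is any family $w=\{w_k\}_{k\geq-l}$ of vectors $w_k=(u_k,y_k)\in\R^{m+p}$.
Its extended states and windows are
\begin{align*}
\xi_k\coloneqq w_{[k-l,k-1]},\qquad z_k\coloneqq w_{[k-l,k]}=(\xi_k,u_k,y_k),\qquad k\geq0,
\end{align*}
and it \emph{starts at} $\xi_0$.
Decorations are inherited, so $\bar z_k$ is a window of $\bar w$.
The matrices $T_-$ and $T_+$ are defined by $T_-z_k=\xi_k$ and $T_+z_k=\xi_{k+1}$.

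Let $\B$ and $\Bp$ be the subspaces of input-output signals of \eqref{eq:sys} of length $l+1$ and $l$, with orthogonal projectors $\Pi$ and $\Pip$.
We have
\begin{align*}
\dim\B=m(l+1)+n,\qquad\dim\Bp=ml+n,\qquad T_-\B=\Bp,\qquad T_+\B\subseteq\Bp.
\end{align*}
Along solutions of \eqref{eq:sys}, $x_k$ is a linear function of $\xi_k$.
Therefore, a sequence is generated by \eqref{eq:sys} if and only if all of its windows lie in $\B$.
We call such a sequence a \emph{trajectory}.

\begin{theorem}[\citealp{willems}]\label{thm:willems}
If $\{w^d_k\}_{k=0}^{N-1}$ is generated by \eqref{eq:sys} and $u^d$ is persistently exciting of order $l+1+n$, then $\operatorname{im}H_{l+1}(w^d)=\B$.
\end{theorem}

\subsection{Problem setting}\label{sec:setting}
The goal is to stabilize a known equilibrium under a quadratic cost with positive definite input and output weights.
After a shift and a scaling of the signals, the equilibrium is the origin and the stage cost is $\nm{w_k}^2$.
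All bounds below refer to these coordinates.
The constraint is $w_k\in\W$, for instance $\W=\mathbb U\times\mathbb Y$.
Throughout, $\W$ is compact and convex, and
\begin{align*}
\{w\mid\nm w\leq r\}\subseteq\W\subseteq\{w\mid\nm w\leq\bar r\}
\end{align*}
for some $0<r\leq\bar r$.
The gauge $\psi(w)\coloneqq\min\{\beta\geq0\mid w\in\beta\W\}$ is sublinear and satisfies $\nm w/\bar r\leq\psi(w)\leq\nm w/r$.
We set $r_z\coloneqq\sqrt{l+1}\,\bar r$.

Offline, we are given a matrix $\tilde H$ and a number $\varepsilon>0$ such that
\begin{align}\label{eq:data}
\tilde H=H+E,\qquad\operatorname{im}H\subseteq\B,\qquad\nm E\leq\varepsilon.
\end{align}
The standard choice is $\tilde H=H_{l+1}(\tilde w^d)$ for a noisy record $\tilde w^d$ of $w^d$.
Section~\ref{sec:random} uses another one.

Online, the closed-loop trajectory is $w^\cl$.
The commanded input and the measured output form the vector $\tilde w_t=w^\cl_t+v_t$, so $v_t$ contains input disturbances and measurement noise.
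We assume
\begin{align*}
\nu_t\coloneqq\nm{v_{[t-l,t]}}\leq\nu,\qquad t\geq0,
\end{align*}
with a known $\nu\geq0$.
The initial extended state belongs to the set $\Xin$ of all $\xi\in\Bp$ whose $l$ blocks have norm at most $\bar r$.
These past values need not lie in $\W$.

Our benchmarks are what can be achieved with the exact model and no noise.
Call a trajectory \emph{admissible} if $w_k\in\W$ for all $k\geq0$, and define
\begin{align*}
\Xi_\infty&\coloneqq\{\xi\in\Xin\mid\text{some admissible trajectory starts at }\xi\},\\
V_\infty(\xi)&\coloneqq\inf\Big\{\sum\nolimits_{k\geq0}\nm{w_k}^2\Bigm|w\text{ is admissible and starts at }\xi\Big\}.
\end{align*}
The set $\Xi_\infty$ contains the maximal control invariant subset of $\Bp\cap\W^l$.
It is convenient to measure costs on windows, by
\begin{align*}
|w|_j^2\coloneqq\sum_{k\geq j}\nm{z_k}^2,\qquad|w|\coloneqq|w|_0.
\end{align*}
This does not change the objective, since
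\begin{align}\label{eq:window}
|w|^2=(l+1)\sum_{k\geq0}\nm{w_k}^2+\sum_{i=1}^l(l+1-i)\nm{w_{-i}}^2
\end{align}
and the last sum is fixed by $\xi_0$.

\subsection{Bounds from noisy data}\label{sec:bounds}
Let $\tilde\Pi$ and $\tPip$ be the orthogonal projectors onto the span of those left singular vectors of $\tilde H$ and $T_-\tilde H$, respectively, whose singular values exceed $\varepsilon$.

For a square matrix $X$ acting on windows, let $X_y$ consist of its last $p$ columns.
Let $\mathcal D(X)$ be the block Toeplitz matrix that maps $w_{[0,n-1]}$ to $(Xz_0,\dots,Xz_{n+l-1})$, where $w_k=0$ for $k\notin\I_{[0,n-1]}$.
Put
\begin{align*}
\phi(X)\coloneqq\min\{s_p(X_y),\,s_{(p+1)n}(\mathcal D(X))\}.
\end{align*}
Each $w_k$ appears in $l+1$ windows, so Weyl's inequality gives
\begin{align}\label{eq:phi}
|\phi(X)-\phi(X')|\leq\sqrt{l+1}\,\nm{X-X'}.
\end{align}

\begin{assumption}\label{ass:snr}
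We have $\tilde s\coloneqq\min\{s_{m(l+1)+n}(\tilde H),\,s_{ml+n}(T_-\tilde H)\}>\varepsilon$.
Moreover, with $\theta\coloneqq\varepsilon/\tilde s$, we have $\underline s\coloneqq\phi(I-\tilde\Pi)-\sqrt{l+1}\,\theta>0$.
\end{assumption}

Lemma~\ref{lem:snr} below shows that this holds for persistently exciting data and small noise.
We define the \emph{noise level} $\delta$ and the constant $\kappa$ by
\begin{align}\label{eq:delta}
\delta\coloneqq\theta r_z+\nu,\qquad\kappa\coloneqq5(n+l)\big(1+\sqrt l/\underline s\big).
\end{align}
The mismatch between a window and the data is measured by the norm $\rho$ with
\begin{align}\label{eq:rho}
\rho(z)^2\coloneqq\min\{\varepsilon^2\nm\alpha^2+\nm\sigma^2\mid z+\sigma=\tilde H\alpha\}=\varepsilon^2z^\top(\tilde H\tilde H^\top+\varepsilon^2I)^{-1}z.
\end{align}

\begin{lemma}\label{lem:data}
Under Assumption~\ref{ass:snr}, the following statements hold.
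\begin{enumerate}
\item[i)] $\operatorname{rank}\tilde\Pi=m(l+1)+n$, $\nm{\tilde\Pi-\Pi}\leq\theta$, and $\nm{\tPip-\Pip}\leq\theta$.
\item[ii)] For all $z$, we have $\nm{(I-\Pi)z}\leq\sqrt2\rho(z)$ and $\rho(z)\leq\nm z$. For $z\in\B$, we have $\rho(z)\leq\sqrt2\,\theta\nm z$.
\item[iii)] For $z=(\xi,u,y)\in\B$ and any $\bar z=(\bar\xi,\bar u,\bar y)$,
\[\nm{z-\bar z}\leq\kappa\big(\nm{(\xi-\bar\xi,u-\bar u)}+\rho(\bar z)\big).\]
\item[iv)] There is a linear map $G$ that assigns to each $\xi\in\Bp$ a trajectory $G\xi$ which starts at $\xi$ and vanishes at all times $k\geq n$. Its windows $G_k\xi$ satisfy $G_k=0$ for $k\geq n+l$ and $1\leq\sum_k\nm{G_k}\leq\kappa/5$.
\end{enumerate}
\end{lemma}
\begin{proof}
i) Since $\operatorname{rank}H\leq\dim\B$, at most $\dim\B$ singular values of $\tilde H$ exceed $\varepsilon$.
By $\tilde s>\varepsilon$, exactly that many do.
Let $\tilde U\tilde\Sigma\tilde V^\top$ be the corresponding part of the singular value decomposition.
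Then $(I-\Pi)\tilde U=(I-\Pi)E\tilde V\tilde\Sigma^{-1}$ has norm at most $\theta$.
For orthogonal projectors of equal rank, $\nm{\tilde\Pi-\Pi}=\nm{(I-\Pi)\tilde\Pi}$, which gives the claim.
The same argument applies to $T_-\tilde H$.

ii) If $z+\sigma=\tilde H\alpha$, then $(I-\Pi)z=(I-\Pi)(E\alpha-\sigma)$, which gives the first bound.
The second follows with $\alpha=0$.
For the third, take $\alpha=\tilde V\tilde\Sigma^{-1}\tilde U^\top z$ and $\sigma=(\tilde\Pi-\Pi)z$.

iii) By i) and \eqref{eq:phi}, we have $\underline s\leq\phi(I-\Pi)\leq1$.
Hence
\[\underline s\,\nm{y-\bar y}\leq\nm{(I-\Pi)(0,0,y-\bar y)}\leq\sqrt2\rho(\bar z)+\nm{(\xi-\bar\xi,u-\bar u)},\]
and the claim follows from $\kappa\geq2/\underline s$.

iv) The kernel of $\mathcal D(I-\Pi)$ consists of the signals of \eqref{eq:sys} of length $n$ with $x_0=x_n=0$.
By controllability, it has dimension $mn-n$.
Thus $\mathcal D(I-\Pi)$ has rank $(p+1)n$, and its smallest nonzero singular value is at least $\underline s$.
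The sequence $(\xi,w_{[0,n-1]},0,0,\dots)$ is a trajectory if and only if $\mathcal D(I-\Pi)w_{[0,n-1]}=F\xi$, where $-F\xi$ stacks the windows of $(\xi,0,0,\dots)$ multiplied by $I-\Pi$.
In particular, $\nm F\leq\sqrt l$.
By controllability, this equation is solvable for $\xi\in\Bp$.
Its least-norm solution is linear in $\xi$ and has norm at most $\sqrt l\nm\xi/\underline s$.
This defines $G$, with $\nm{G_k}\leq1+\sqrt l/\underline s$ and $\nm{G_0}\geq1$.
\end{proof}

By Part i), the order $n$ can be read off the singular values of $\tilde H$.
Hence $\theta$, $\delta$, and $\kappa$ are computable from the data.

\begin{lemma}\label{lem:snr}
Suppose $\operatorname{im}H=\B$, so that $s^*\coloneqq\min\{s_{m(l+1)+n}(H),s_{ml+n}(T_-H)\}>0$.
There exist $c_0,\bar\kappa>0$, depending only on the plant and on $l$, such that $\varepsilon\leq c_0s^*$ implies Assumption~\ref{ass:snr}, $\theta\leq2\varepsilon/s^*$, and $\kappa\leq\bar\kappa$.
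\end{lemma}
\begin{proof}
The number $\phi_0\coloneqq\phi(I-\Pi)$ is positive.
Indeed, $(0,0,y)\in\B$ implies $y=0$, and $\mathcal D(I-\Pi)$ has rank $(p+1)n$ as shown above.
Take $c_0=\phi_0/(8\sqrt{l+1})$.
Then $\tilde s\geq s^*-\varepsilon\geq s^*/2>\varepsilon$ and $\theta\leq2\varepsilon/s^*$.
Lemma~\ref{lem:data}\,i) uses only $\tilde s>\varepsilon$, so \eqref{eq:phi} yields $\underline s\geq\phi_0-2\sqrt{l+1}\,\theta\geq\phi_0/2$.
\end{proof}

\emph{Convention on constants.}
From now on, Assumption~\ref{ass:snr} holds and $\bar\kappa\geq\kappa$ is fixed.
The letter $c$ denotes positive constants that depend only on $l,n,r,\bar r,\bar\kappa$ and may change from line to line.
``For small $\delta$'' means below a threshold that depends only on the same quantities.
In particular, nothing depends on the horizon.
We always take $\delta\leq\min\{1,r_z\}/2$, so that $\theta\leq\delta/r_z\leq1/2$.

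The regularized cost of a sequence is
\begin{align}\label{eq:M}
\J_j(w)\coloneqq\sum_{k\geq j}\nm{z_k}_M^2,\qquad\nm z_M^2\coloneqq\nm z^2+\frac{\rho(z)^2}\delta.
\end{align}
Let $w$ be a trajectory, and let $\check w$ be obtained from it by adding a vector $e$ to $\xi_0$.
This changes only the first $l$ windows, each by at most $\nm e$.
Hence Lemma~\ref{lem:data}\,ii) gives, for all $j\geq0$,
\begin{align}\label{eq:replace}
\J_j(\check w)\leq\big(|w|_j+\sqrt l\nm e\big)^2+c\delta|w|_j^2+2l\nm e^2/\delta.
\end{align}
Thus the regularization hardly penalizes trajectories.
Conversely, the next result shows that a sequence with small mismatch is close to a trajectory, even if the plant is unstable.

\begin{lemma}\label{lem:repair}
There exist $g_0,\dots,g_{n+l}\geq0$ with $\sum_ig_i\leq\kappa$ such that, for every sequence $\bar w$, there is a trajectory $w'$ with
\begin{align}\label{eq:repair}
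\nm{z'_k-\bar z_k}\leq\sum_{i=0}^{\min\{k,n+l\}}g_i\,\rho(\bar z_{k-i}),\qquad k\geq0.
\end{align}
In particular, $|w'-\bar w|_j^2\leq\kappa^2\sum_{k\geq\max\{j-n-l,0\}}\rho(\bar z_k)^2$ for all $j\geq0$.
\end{lemma}
\begin{proof}
The projected windows $\Pi\bar z_k$ lie in $\B$, but they need not overlap consistently.
The jumps
\[e_i\coloneqq T_+\Pi\bar z_{i-1}-T_-\Pi\bar z_i\in\Bp,\qquad i\geq1,\]
satisfy $\nm{e_i}\leq\sqrt2\big(\rho(\bar z_{i-1})+\rho(\bar z_i)\big)$, because $T_+\bar z_{i-1}=T_-\bar z_i$.
Define
\[z'_k\coloneqq\Pi\bar z_k+\sum_{i=1}^kG_{k-i}e_i\in\B.\]
From $T_-G_0=I$ and $T_-G_{j+1}=T_+G_j$ on $\Bp$, we get $T_-z'_k=T_+z'_{k-1}$.
Hence the $z'_k$ are the windows of a trajectory.
Inequality \eqref{eq:repair} holds with $g_0=\sqrt2(1+\nm{G_0})$ and $g_i=\sqrt2(\nm{G_i}+\nm{G_{i-1}})$ for $i\geq1$.
These numbers sum to at most $3\sqrt2\sum_k\nm{G_k}\leq\kappa$.
The last claim is Young's convolution inequality.
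\end{proof}

Finally, a constraint margin $\mu$ suffices to reach the origin in time $O(\log(1/\mu))$.
Approximation results of this kind are known for model-based invariant sets, compare \citet{gutman,darup}.
We need a version with time-varying margins.

\begin{lemma}\label{lem:steer}
Let $w$ be a trajectory with $\nm{\xi_k}\leq2r_z$ and $\psi(w_k)\leq\beta_k$ for all $k\geq0$, where $\beta_k\in[1/2,1]$.
For every $\mu\in(0,1/2]$, there exist $T\leq c\log(1/\mu)$ and a trajectory $w^{\mathrm s}$ starting at $\xi_0$ such that $\psi(w^{\mathrm s}_k)\leq\beta_k+\mu$ for all $k\geq0$, $|w^{\mathrm s}|_T=0$, and $|w^{\mathrm s}|^2\leq cT$.
\end{lemma}
\begin{proof}
For $i\geq0$, let $w^{(i)}$ be the trajectory that equals $w$ before time $in$ and continues with $G\xi_{in}$.
It vanishes from time $(i+1)n$ on.
On $\I_{[in,(i+1)n-1]}$, its gauge is at most $K\coloneqq2\kappa r_z/r$.
Define weights by $S_{-1}=0$ and
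\[\pi_i\coloneqq\min\{(\mu+S_{i-1}/2)/K,\;1-S_{i-1}\},\qquad S_i\coloneqq S_{i-1}+\pi_i.\]
As long as $S_i<1$, we have $1>\mu+S_i/2=\mu(1+1/(2K))^{i+1}$.
Hence $S_{i^*}=1$ for some $i^*\leq c\log(1/\mu)$.
Put $w^{\mathrm s}\coloneqq\sum_{i\leq i^*}\pi_iw^{(i)}$ and $T\coloneqq(i^*+1)n+l$.
For $k\in\I_{[in,(i+1)n-1]}$,
\[\psi(w^{\mathrm s}_k)\leq(1-S_i)\beta_k+\pi_iK\leq\beta_k-S_{i-1}/2+\mu+S_{i-1}/2=\beta_k+\mu.\]
The windows of $w^{\mathrm s}$ are therefore bounded by $c$, and they vanish for $k\geq T$.
\end{proof}

\section{Data-driven MPC with terminal ingredients}\label{sec:mpc}
Section~\ref{sec:scheme} defines the scheme, and Section~\ref{sec:guar} proves the closed-loop guarantees.
The terminal ingredients are constructed in Section~\ref{sec:design}.
Section~\ref{sec:random} treats random noise.

\subsection{Proposed MPC scheme}\label{sec:scheme}
The tightening and the size of the terminal set are
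\begin{align}\label{eq:eta}
\eta\coloneqq\frac{10\kappa^3r_z}{r^2}\,\delta,\qquad\eta_k\coloneqq\eta\min\{k+1,n+1\},\qquad b\coloneqq\frac r4.
\end{align}
At time $t$, we filter the past measurements by $\hat\xi_t\coloneqq\tPip\tilde w_{[t-l,t-1]}$ and solve
\begin{subequations}\label{eq:mpc}
\begin{align}
J_t\coloneqq\min_{\bar w_{[-l,L-1]},\,\alpha,\,\sigma}\;&\sum_{k=0}^{L-1}\Big(\nm{\bar z_k}^2+\frac{\varepsilon^2\nm{\alpha_k}^2+\nm{\sigma_k}^2}\delta\Big)+\nm{\bar\xi_L}_P^2\\
\text{s.t.}\quad&\bar z_k+\sigma_k=\tilde H\alpha_k,\label{eq:mpc_hankel}\\
&\varepsilon^2\nm{\alpha_k}^2+\nm{\sigma_k}^2\leq16\delta^2,\label{eq:mpc_cap}\\
&\bar w_k\in(1-\eta_k)\W,\qquad k\in\I_{[0,L-1]},\label{eq:mpc_con}\\
&\bar\xi_0=\hat\xi_t,\qquad\bar\xi_L\in\Xi_f\coloneqq\{\xi\mid\nm\xi_P\leq b\}.
\end{align}
\end{subequations}
Constraints \eqref{eq:mpc_hankel}--\eqref{eq:mpc_con} are imposed for each $k\in\I_{[0,L-1]}$.
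Every window has its own coefficient vector $\alpha_k$, so one data matrix of depth $l+1$ serves all horizons.
The regularization in the cost controls the prediction error relative to the size of the prediction, which gives exact convergence.
The bound \eqref{eq:mpc_cap} controls the absolute error, which permits a tightening of order $\delta$.
Problem~\eqref{eq:mpc} is strongly convex, and it is a quadratically constrained quadratic program if $\W$ is a polytope.

The matrix $P\succ0$ is defined by
\begin{align}\label{eq:P}
\nm\xi_P^2=\min\{\J_0(w)\mid w\text{ is a sequence starting at }\xi\}.
\end{align}
The minimum is over all sequences, not only over trajectories, so no model enters.
Proposition~\ref{prop:term}, whose proof uses only Section~\ref{sec:prelim}, shows that $P$ solves a Riccati equation.
It also shows that the minimizing sequences satisfy
\begin{align}\label{eq:contract}
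\J_k(w)=\nm{\xi_k}_P^2,\qquad\nm{\xi_{k+1}}_P\leq\chi\nm{\xi_k}_P,\qquad k\geq0,
\end{align}
where $\chi\in(0,1)$ depends only on $l,n,r,\bar r,\bar\kappa$.

\begin{Algorithm}\label{alg}
\textbf{Data-driven MPC with noisy data}

\noindent Offline, compute $\tilde\Pi$, $\tPip$, $n=\operatorname{rank}\tilde\Pi-m(l+1)$, the parameters \eqref{eq:delta} and \eqref{eq:eta}, and $P$.
For $t=0,1,\dots$:
\begin{enumerate}
\item Form $\hat\xi_t$ and solve Problem~\eqref{eq:mpc}.
\item Command the first optimal input $\bar u_0$ and record the measured output.
\end{enumerate}
\end{Algorithm}

\subsection{Closed-loop guarantees}\label{sec:guar}
By \eqref{eq:rho} and \eqref{eq:P}, Problem~\eqref{eq:mpc} is equivalent to minimizing $\J_0(\bar w)$ over all infinite sequences with
\begin{align}\label{eq:equiv}
\bar\xi_0=\hat\xi_t,\qquad\rho(\bar z_k)\leq4\delta\ \text{ and }\ \psi(\bar w_k)\leq1-\eta_k\ \text{ for }k\in\I_{[0,L-1]},\qquad\J_L(\bar w)\leq b^2.
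\end{align}
We work with this form.
For the analysis, put $\xi^\circ_t\coloneqq\Pip\hat\xi_t\in\Bp$.
If $\xi^\cl_t\in\Xin$, then Lemma~\ref{lem:data}\,i), $\tPip\hat\xi_t=\hat\xi_t$, and $\theta\leq1/2$ give
\begin{align}
\nm{\xi^\circ_t-\xi^\cl_t}&\leq\nm{\hat\xi_t-\xi^\cl_t}\leq\theta\nm{\xi^\cl_t}+\nm{v_{[t-l,t-1]}}\leq\delta,\label{eq:filter1}\\
\nm{\hat\xi_t-\xi^\circ_t}&\leq\min\{\delta,\theta\nm{\hat\xi_t}\}\leq\min\{\delta,2\theta\nm{\xi^\circ_t}\}.\label{eq:filter2}
\end{align}
The following lemma turns trajectories into feasible solutions.

\begin{lemma}\label{lem:cand}
There is a constant $c_f$ such that the following holds for small $\delta$.
Let $\xi^\cl_t\in\Xin$, and let $w$ be a trajectory starting at $\xi^\circ_t$ with $\psi(w_k)\leq1-\eta_k$ for $k\in\I_{[0,L-1]}$ and $|w|_L\leq b-c_f\delta$.
Then Problem~\eqref{eq:mpc} is feasible at time $t$, and $J_t\leq(1+c\delta)|w|^2$.
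\end{lemma}
\begin{proof}
Let $\check w$ be obtained from $w$ by adding $e=\hat\xi_t-\xi^\circ_t$ to its initial extended state.
For $k<L$, \eqref{eq:filter1} gives $\nm{z_k}\leq r_z+\delta\leq2r_z$.
Hence $\rho(\check z_k)\leq2\sqrt2\,\theta r_z+\delta\leq4\delta$.
Next, \eqref{eq:replace} with $\nm e\leq\delta$ and $|w|_L\leq b$ gives $\J_L(\check w)\leq|w|_L^2+c\delta$.
This is at most $b^2$ for $c_f=c/b$.
Thus $\check w$ satisfies \eqref{eq:equiv}.
The cost bound follows from \eqref{eq:replace} with $j=0$, since $\nm e\leq2\theta\nm{\xi^\circ_t}\leq c\delta|w|$ by \eqref{eq:filter2}.
\end{proof}

\begin{theorem}\label{thm:stab}
Consider the setting of Section~\ref{sec:setting}, and let Assumption~\ref{ass:snr} hold with $\kappa\leq\bar\kappa$.
There exist $\delta_0,c>0$ and $\lambda\in(0,1)$, depending only on $l,n,r,\bar r,\bar\kappa$, with the following property.
Let $\delta\leq\delta_0$, $L\geq1$, and $\xi^\cl_0\in\Xin$, and suppose that Problem~\eqref{eq:mpc} is feasible at $t=0$.
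Then, under Algorithm~\ref{alg},
\begin{enumerate}
\item[i)] Problem~\eqref{eq:mpc} is feasible for all $t\geq0$,
\item[ii)] $w^\cl_t\in\W$ for all $t\geq0$,
\item[iii)] there is $\tau\leq c\min\{L,\log(1/\delta)\}$ such that, for all $t\geq0$,
\begin{align}\label{eq:iss}
\nm{\xi^\cl_t}\leq c\,\lambda^{\max\{t-\tau,0\}}\nm{\xi^\cl_0}+c\sum_{j=0}^t\lambda^{t-j}\nu_j.
\end{align}
\end{enumerate}
In particular, if $v\equiv0$, the origin is exponentially stable despite the offline noise.
\end{theorem}
\begin{proof}
Put $a\coloneqq24\kappa^2\delta/r$ and take $\delta$ so small that $(n+1)\eta+a\leq1/2$.
Suppose that $\xi^\cl_t\in\Xin$ and that the problem is feasible at time $t$.
Let $\bar w$ be the optimal sequence in \eqref{eq:equiv}, and write $\rho_k\coloneqq\rho(\bar z_k)$.
Then
\begin{align}\label{eq:plan}
J_t=|\bar w|^2+\frac1\delta\sum_{k\geq0}\rho_k^2,\qquad\sum_{k\geq L}\rho_k^2\leq\delta b^2,\qquad|\bar w|_L\leq b,\qquad|\bar w|_{L+1}\leq\chi b,
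\end{align}
where the last bound uses \eqref{eq:contract}.

\emph{Step 1: Constraint satisfaction.}
We have $\xi^\cl_t-\hat\xi_t=(\Pip-\tPip)\xi^\cl_t-\tPip v_{[t-l,t-1]}$, and $\bar u_0-u^\cl_t$ is the input part of $v_t$.
Hence Lemma~\ref{lem:data}\,iii) gives
\begin{align}\label{eq:first}
\Delta\coloneqq\nm{z^\cl_t-\bar z_0}\leq\kappa\big(\theta\nm{\xi^\cl_t}+\nu_t+\rho_0\big)\leq5\kappa\delta.
\end{align}
Therefore $\psi(w^\cl_t)\leq1-\eta+5\kappa\delta/r\leq1$.
This shows $w^\cl_t\in\W$ and $\xi^\cl_{t+1}\in\Xin$.

\emph{Step 2: Recursive feasibility.}
Let $w'$ be the trajectory assigned to $\bar w$ by Lemma~\ref{lem:repair}, and put $e\coloneqq\xi^\circ_{t+1}-\xi'_1\in\Bp$.
By \eqref{eq:filter1}, \eqref{eq:first}, and \eqref{eq:repair} with $k=0$,
\begin{align}\label{eq:e}
\nm e\leq\theta\nm{\xi^\cl_{t+1}}+\nu_t+\Delta+\kappa\rho_0\leq10\kappa\delta.
\end{align}
The windows $z''_k\coloneqq z'_{k+1}+G_ke$ define a trajectory $w''$ starting at $\xi^\circ_{t+1}$.
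Lemma~\ref{lem:data}\,iv), Lemma~\ref{lem:repair}, and \eqref{eq:plan} yield
\begin{align}
\nm{z''_k-\bar z_{k+1}}&\leq4\kappa\delta+2\kappa^2\delta\leq ra/4,\qquad k\in\I_{[0,L-2]},\label{eq:head}\\
\Big(\sum_{k\geq L-1}\nm{z''_k-\bar z_{k+1}}^2\Big)^{1/2}&\leq\kappa\big(16(n+l)\delta^2+\delta b^2\big)^{1/2}+2\kappa^2\delta\leq c\sqrt\delta.\label{eq:tail}
\end{align}
We claim that $\psi(w''_k)\leq1-\eta_{k+1}+a/4$ for all $k\geq0$.
For $k\leq L-2$, this follows from \eqref{eq:head}.
For $k\geq L-1$, \eqref{eq:tail} gives $\nm{w''_k}\leq b+c\sqrt\delta\leq r/2$ for small $\delta$, so that $\psi(w''_k)\leq1/2\leq1-\eta_{k+1}$.

To remove the excess $a/4$, we use the candidate
\[w^+\coloneqq(1-a)w''+a\,G\xi^\circ_{t+1},\]
which is a trajectory starting at $\xi^\circ_{t+1}$.
Since $\eta_{k+1}\leq1/2$, the first term has gauge at most
\[(1-a)(1-\eta_{k+1}+a/4)\leq1-\eta_{k+1}-a/4.\]
The second term vanishes for $k\geq n$.
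For $k<n$, its gauge is at most $2a\kappa r_z/(5r)\leq\eta=\eta_{k+1}-\eta_k$, because $\nm{\xi^\circ_{t+1}}\leq2r_z$.
Hence
\begin{align}\label{eq:margin}
\psi(w^+_k)\leq1-\eta_k-a/4\qquad\text{for all }k\geq0.
\end{align}
Moreover, \eqref{eq:plan} and \eqref{eq:tail} give $|w^+|_L\leq\chi b+c\sqrt\delta\leq b-c_f\delta$ for small $\delta$.
By Lemma~\ref{lem:cand}, the problem is feasible at time $t+1$.
Parts i) and ii) follow by induction.

\emph{Step 3: Cost inequality.}
From $\nm{\hat\xi_t}\leq\nm{\bar z_0}\leq\sqrt{J_t}$, \eqref{eq:filter1}, and $\theta\leq1/2$, we get
\begin{align}\label{eq:lower}
\nm{\xi^\cl_t}\leq2\big(\sqrt{J_t}+\nu_t\big).
\end{align}
Also, $\nm{\xi^\cl_{t+1}}\leq\sqrt{J_t}+\Delta$.
Inserting these bounds into the middle expressions of \eqref{eq:first} and \eqref{eq:e} gives $\Delta+\nm e\leq c(\delta\sqrt{J_t}+\nu_t+\rho_0)$.
We now compare $(z^\cl_t,z''_0,z''_1,\dots)$ with $(\bar z_0,\bar z_1,\dots)$ in $\ell_2$.
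By Lemma~\ref{lem:repair},
\begin{align*}
\big(\nm{z^\cl_t}^2+|w''|^2\big)^{1/2}&\leq|\bar w|+c\Big(\sum_{k\geq0}\rho_k^2\Big)^{1/2}+c\delta\sqrt{J_t}+c\nu_t\\
&\leq\sqrt{1+c^2\delta}\,\sqrt{J_t}+c\delta\sqrt{J_t}+c\nu_t,
\end{align*}
where the second line uses \eqref{eq:plan} and the Cauchy--Schwarz inequality.
Since $\nm{\xi^\circ_{t+1}}\leq|w''|$, we have $|w^+|\leq(1+a\kappa)|w''|$.
Lemma~\ref{lem:cand} thus gives $J_{t+1}\leq(1+c\delta)|w''|^2$, and we obtain
\begin{align}\label{eq:decrease}
J_{t+1}+\nm{z^\cl_t}^2\leq J_t+c\big(\delta J_t+\nu_t\sqrt{J_t}+\nu_t^2\big).
\end{align}

\emph{Step 4: Upper bounds on the cost.}
If $\nm{\hat\xi_t}\leq b/(2\kappa)$, then $|G\xi^\circ_t|\leq\kappa\nm{\hat\xi_t}\leq b/2$.
For small $\delta$, Lemma~\ref{lem:cand} applies to $G\xi^\circ_t$ and gives $J_t\leq2\kappa^2\nm{\hat\xi_t}^2$.
Hence, whatever the size of $\hat\xi_t$,
\begin{align}\label{eq:local}
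\nm{\hat\xi_t}^2\geq\gamma\min\{J_t,1\},\qquad\gamma\coloneqq\min\{2,b^2\}/(4\bar\kappa^2).
\end{align}
Each stage cost in \eqref{eq:mpc} is bounded by $c$, so $J_t\leq cL$ for all $t$.
In view of \eqref{eq:margin}, we can also apply Lemma~\ref{lem:steer} to $w^+$ with $\beta_k=1-\eta_k-a/4$ and $\mu=a/4$.
This gives a trajectory $w^{\mathrm s}$ and a time $T\leq c\log(1/\delta)$.
If $L\geq T$, then Lemma~\ref{lem:cand} applies to $w^{\mathrm s}$ and gives $J_{t+1}\leq cT$.
If $L<T$, then $J_{t+1}\leq cL\leq cT$.
Consequently,
\begin{align}\label{eq:global}
J_t\leq c\min\{L,\log(1/\delta)\},\qquad t\geq1.
\end{align}

\emph{Step 5: Stability.}
Since $\nm{\hat\xi_t}\leq\nm{\xi^\cl_t}+\nu_t$, \eqref{eq:local} gives $\nm{z^\cl_t}^2\geq\frac\gamma2\min\{J_t,1\}-\nu_t^2$.
We insert this into \eqref{eq:decrease} and use $\nu_t\leq\delta$ and Young's inequality.
For small $\delta$, we obtain
\begin{align}
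J_{t+1}&\leq J_t-\gamma/4&&\text{if }1<J_t\leq\delta^{-1/2},\label{eq:far}\\
J_{t+1}&\leq(1-\gamma/4)J_t+c\nu_t^2\leq1&&\text{if }J_t\leq1.\label{eq:near}
\end{align}
By \eqref{eq:global}, $J_t\leq\delta^{-1/2}$ holds for all $t\geq1$ if $\delta$ is small.
Hence the first time $\tau$ with $J_\tau\leq1$ satisfies $\tau\leq2+4J_1/\gamma\leq c\min\{L,\log(1/\delta)\}$.
With $\lambda\coloneqq\sqrt{1-\gamma/4}$, \eqref{eq:near} yields
\begin{align}\label{eq:geo}
\sqrt{J_t}\leq\lambda^{t-\tau}\sqrt{J_\tau}+c\sum_{j=\tau}^{t-1}\lambda^{t-1-j}\nu_j,\qquad t\geq\tau.
\end{align}
If $\tau=0$, then $\sqrt{J_0}\leq(\nm{\xi^\cl_0}+\nu_0)/\sqrt\gamma$ by \eqref{eq:local}.
If $\tau>0$, then \eqref{eq:local} gives $\nm{\xi^\cl_0}\geq\sqrt\gamma-\delta\geq\sqrt\gamma/2$.
In this case, $\sqrt{J_\tau}\leq1\leq c\nm{\xi^\cl_0}$, and $\nm{\xi^\cl_t}\leq r_z\leq c\nm{\xi^\cl_0}$ for $t<\tau$.
In both cases, \eqref{eq:iss} follows from \eqref{eq:lower} and \eqref{eq:geo}.
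\end{proof}

Theorem~\ref{thm:stab} has the same form as the noise-free result of \citet[Theorem~8]{ber21b}.
It applies to every feasible initial condition in $\Xin$, not only to a sublevel set of the optimal cost.
The bound \eqref{eq:iss} has no additive term in $\varepsilon$, and it involves the actual online noise $\nu_j$ rather than its bound $\nu$.
Hence the closed loop converges to the origin whenever the online noise vanishes asymptotically.

Because $\delta_0$ does not depend on $L$, the horizon can be increased at a fixed noise level.
The next result quantifies what this achieves.
Let $\Xi_L$ be the set of all $\xi\in\Xin$ at which some trajectory starts with $w_k\in\W$ for $k\in\I_{[0,L-1]}$ and $|w|_L\leq b$.
This is the feasible set of noise-free MPC with the exact linear quadratic terminal set of level $b^2$.

\begin{theorem}\label{thm:opt}
Consider the setting of Section~\ref{sec:setting}, and let Assumption~\ref{ass:snr} hold with $\kappa\leq\bar\kappa$.
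There exist $\delta_1\in(0,\delta_0]$ and $c_1\geq1$, depending only on $l,n,r,\bar r,\bar\kappa$, such that the following holds for $\delta\leq\delta_1$.
\begin{enumerate}
\item[i)] If $L\geq1$ and $\xi^\cl_0\in(1-c_1\delta)\Xi_L$, then Problem~\eqref{eq:mpc} is feasible at $t=0$.
\item[ii)] If $c_1\delta\leq\mu\leq1/2$, $L\geq c_1\log(1/\mu)$, and $\xi^\cl_0\in(1-\mu)\Xi_\infty$, then Problem~\eqref{eq:mpc} is feasible at $t=0$.
\item[iii)] If, in addition to the conditions in ii), $v\equiv0$, then
\begin{align}\label{eq:perf}
\sum_{t\geq0}\nm{w^\cl_t}^2\leq V_\infty(\xi^\cl_0)+c_1\,\delta\,\frac{\log(1/\mu)}\mu.
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $w^{\mathrm e}\coloneqq G(\xi^\circ_0-\xi^\cl_0)$.
By \eqref{eq:filter1}, we have $|w^{\mathrm e}|\leq\kappa\delta$ and $\psi(w^{\mathrm e}_k)\leq\kappa\delta/r\leq\eta$.
We choose $c_1$ large and then $\delta_1\leq1/(2c_1)$ small.

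i) Write $\xi^\cl_0=(1-c_1\delta)\xi$ with $\xi\in\Xi_L$, and let $w$ be a trajectory as in the definition of $\Xi_L$.
The trajectory $(1-c_1\delta)w+w^{\mathrm e}$ satisfies the conditions of Lemma~\ref{lem:cand} if $c_1\delta\geq(n+2)\eta$ and $c_1b\geq\kappa+c_f$.
Both hold for large $c_1$.

ii) We apply Lemma~\ref{lem:steer} with $\beta_k=1-\mu$ and margin $\mu/2$.
This gives a trajectory $w^{\mathrm s}$ starting at $\xi^\cl_0$ with
\[\psi(w^{\mathrm s}_k)\leq1-\mu/2,\qquad|w^{\mathrm s}|^2\leq c\log(1/\mu),\qquad|w^{\mathrm s}|_L=0.\]
The square-summable admissible trajectories starting at $\xi^\cl_0$ thus form a nonempty closed convex set.
Let $w^*$ minimize $|w|$ over this set.
By \eqref{eq:window}, $w^*$ attains $V_\infty(\xi^\cl_0)$.

Since $|w^*|^2\leq c\log(1/\mu)$, there is a time $k\leq c\log(1/\mu)\leq L$ with $\nm{\xi^*_k}\leq b/(2\kappa)$.
Continuing with $G\xi^*_k$ from this time on is admissible.
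Optimality therefore gives $|w^*|_L\leq|w^*|_k\leq|G\xi^*_k|\leq b/2$.

Put $\omega\coloneqq2(n+2)\eta/\mu$, which is at most $1$ for large $c_1$, and define
\[w\coloneqq(1-\omega)w^*+\omega w^{\mathrm s}+w^{\mathrm e}.\]
This trajectory starts at $\xi^\circ_0$.
It satisfies $\psi(w_k)\leq1-\omega\mu/2+\eta=1-(n+1)\eta$ and $|w|_L\leq b/2+\kappa\delta\leq b-c_f\delta$.
Lemma~\ref{lem:cand} gives feasibility.
Together with the convexity of $|\cdot|^2$, it also gives
\begin{align}\label{eq:J0}
J_0\leq(1+c\delta)\Big(\big(|w^*|^2+\omega|w^{\mathrm s}|^2\big)^{1/2}+\kappa\delta\Big)^2\leq|w^*|^2+c\,\delta\,\frac{\log(1/\mu)}\mu.
\end{align}

iii) Since $\delta\leq\mu$, \eqref{eq:J0} gives $J_0\leq c\log(1/\mu)\leq\delta^{-1/2}$ for small $\delta$.
Hence \eqref{eq:far} and \eqref{eq:near} apply from $t=0$ on.
With $\nu_t=0$, they give $\sum_tJ_t\leq c(1+J_0)^2\leq c\log^2(1/\mu)$.
Summing \eqref{eq:decrease} over $t$ yields
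\[|w^\cl|^2\leq J_0+c\delta\log^2(1/\mu).\]
Now \eqref{eq:perf} follows from \eqref{eq:J0}, $\log(1/\mu)\leq1/\mu$, and \eqref{eq:window}.
\end{proof}

With $\mu=c_1\delta$, Theorems~\ref{thm:stab} and~\ref{thm:opt} show that the region of attraction contains $(1-c_1\delta)\Xi_\infty$.
The benchmarks $\Xi_\infty$ and $V_\infty$ range over all controllers with exact model knowledge, including nonlinear ones.

\begin{remark}\label{rk:scope}
The noise-free theorem of \citet{ber21b} allows general constraint sets and instead assumes a quadratic upper bound on the optimal cost.
We need no such assumption, but we do use convexity and compactness.
An unbounded closed convex set can be intersected with a large ball, and the constants then depend on its radius.
Further, Algorithm~\ref{alg} does not take $n$ as an input, but \emph{verifying} Assumption~\ref{ass:snr} requires $n$, since modes below the noise floor are invisible in the data.
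Finally, the tightening \eqref{eq:eta} is explicit but conservative, and we have not evaluated the thresholds $\delta_0$ and $\delta_1$ numerically.
\end{remark}

\subsection{Data-driven design of terminal ingredients}\label{sec:design}
It remains to construct $P$.
The design of \citet{ber21b} treats $u_k$ as the input of the extended state dynamics.
These dynamics are unknown, and they are uncontrollable if $pl>n$.
In \eqref{eq:P}, both $u_k$ and $y_k$ are inputs, and the dynamics $\xi_{k+1}=T_+(\xi_k,w_k)$ are a known shift register.
The data enter only through the weight
\[M=I+\frac{\varepsilon^2}\delta\big(\tilde H\tilde H^\top+\varepsilon^2I\big)^{-1}\]
from \eqref{eq:M}.
For comparison, let $V_{\mathrm{lq}}(\xi)$, $\xi\in\Bp$, be the minimum of $|w|^2$ over all trajectories starting at $\xi$.
This is the exact linear quadratic cost of the plant.

\begin{proposition}\label{prop:term}
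Equation \eqref{eq:P} defines a matrix $P\succeq I$, which is the stabilizing solution of the Riccati equation
\begin{align}\label{eq:riccati}
\nm\xi_P^2=\min_{z:\,T_-z=\xi}\big(\nm z_M^2+\nm{T_+z}_P^2\big).
\end{align}
Under Assumption~\ref{ass:snr} and for $\delta\leq\min\{1,r_z\}/2$, the minimizing sequences satisfy \eqref{eq:contract}, and
\begin{align}\label{eq:lqr}
(1+c\delta)^{-1}V_{\mathrm{lq}}(\xi)\leq\nm\xi_P^2\leq(1+c\delta)V_{\mathrm{lq}}(\xi),\qquad\xi\in\Bp.
\end{align}
\end{proposition}
\begin{proof}
Problem \eqref{eq:P} is a linear quadratic problem with a nilpotent state matrix and a stage cost matrix $M\succeq I$.
The first statement and the identity $\J_k(w)=\nm{\xi_k}_P^2$ are therefore standard.

To prove the contraction, let $z$ be any window.
We apply \eqref{eq:replace} to the trajectory $GT_+\Pi z$ and the vector $e=T_+(I-\Pi)z$, which satisfies $\nm e\leq\sqrt2\rho(z)$.
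The resulting sequence starts at $T_+z$, so
\[\nm{T_+z}_P^2\leq c_P\big(\nm z^2+\rho(z)^2/\delta\big)=c_P\nm z_M^2\]
for some constant $c_P$.
For the minimizer in \eqref{eq:riccati}, this implies $\nm\xi_P^2\geq(1+1/c_P)\nm{T_+z}_P^2$.
Hence \eqref{eq:contract} holds with $\chi^2=c_P/(1+c_P)$.

The upper bound in \eqref{eq:lqr} is \eqref{eq:replace} with $e=0$.
For the lower bound, let $\bar w$ minimize \eqref{eq:P}, and let $w'$ be as in Lemma~\ref{lem:repair}.
The trajectory $w'+G(\xi-\xi'_0)$ starts at $\xi$, and $\nm{\xi-\xi'_0}\leq\kappa\rho(\bar z_0)$.
By the Cauchy--Schwarz inequality,
\[\sqrt{V_{\mathrm{lq}}(\xi)}\leq|\bar w|+c\Big(\sum_{k\geq0}\rho(\bar z_k)^2\Big)^{1/2}\leq\sqrt{1+c^2\delta}\,\nm\xi_P.\qedhere\]
\end{proof}

Thus the design consists of one Riccati equation of dimension $(m+p)l$.
It involves no feasibility test and no relation between $pl$ and $n$.

\subsection{Random noise of arbitrary variance}\label{sec:random}
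So far, the offline noise had to be small.
If it is random, it can instead be averaged out.
Suppose that the offline input $u^d$ is deterministic and known exactly.
Suppose also that the scalar entries of the offline output noise have mean zero, are pairwise uncorrelated, and have variance at most $\varsigma^2>0$.
Put $\bar n\coloneqq pl\geq n$ and $U\coloneqq H_{l+\bar n+1}(u^d)$.
We call the input \emph{uniformly exciting} if
\begin{align}\label{eq:ue}
UU^\top\succeq c_uNI
\end{align}
with $c_u>0$ independent of $N$.
For $i\in\I_{[0,\bar n]}$, let $\tilde H^{(i)}$ have the columns $\tilde w^d_{[i+j,i+j+l]}$, $j\in\I_{[0,N-l-\bar n-1]}$.
Given $\beta\in(0,1)$, we use
\begin{align}\label{eq:iv}
\tilde H\coloneqq\begin{bmatrix}\tilde H^{(0)}U^\dagger&\cdots&\tilde H^{(\bar n)}U^\dagger\end{bmatrix},\qquad
\varepsilon^2\coloneqq\frac{mp(\bar n+1)(l+1)(l+\bar n+1)\,\varsigma^2}{\beta c_uN}.
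\end{align}
This is an instrumental variable construction, compare \citet{wingerden}.
The number of columns of $\tilde H$ does not depend on $N$.
The filtering argument in the next proof is related to the quantitative proof of Theorem~\ref{thm:willems} by \citet{ber23}.

\begin{corollary}\label{cor:random}
Consider the above noise model with \eqref{eq:ue}, \eqref{eq:iv}, and $\nu=0$.
There exist $c_2$ and $N_0$, depending only on the plant and on $l,r,\bar r,\varsigma,c_u,\beta$, such that the following holds for $N\geq N_0$ with probability at least $1-\beta$.
Theorems~\ref{thm:stab} and~\ref{thm:opt} apply, with constants independent of $N$ and with $\delta\leq c_2/\sqrt N$.
In particular, for $L\geq c_2\log N$, the region of attraction contains $(1-c_2/\sqrt N)\Xi_\infty$.
The plant may be unstable.
\end{corollary}
\begin{proof}
Let $H^{(i)}$ and $H$ be the matrices formed in the same way from the noise-free data.
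Then $\operatorname{im}H\subseteq\B$.
At most $(\bar n+1)p(l+1)$ rows of the matrices $\tilde H^{(i)}-H^{(i)}$ are nonzero.
Each of them has uncorrelated entries, so its product with $U^\dagger$ has mean square norm at most
\[\varsigma^2\operatorname{trace}\big((UU^\top)^{-1}\big)\leq\varsigma^2m(l+\bar n+1)/(c_uN).\]
Hence $\mathbb E\nm E^2\leq\beta\varepsilon^2$.
By Markov's inequality, \eqref{eq:data} holds with probability at least $1-\beta$.

Next, we bound $s^*$ from below, independently of $N$.
By the Cayley--Hamilton theorem, there is a vector $q=(q_0,\dots,q_{\bar n})$ with $q_{\bar n}=1$ and $\sum_iq_iA^i=0$.
The window $\sum_iq_iw^d_{[i+j,i+j+l]}\in\B$ has the initial state
\[\sum_iq_ix^d_{i+j}=\sum_{k=0}^{\bar n-1}\Big(\sum_{i>k}q_iA^{i-1-k}\Big)Bu^d_{j+k}\]
and the inputs $\sum_iq_iu^d_{i+j+k}$, $k\in\I_{[0,l]}$.
It thus equals $\mathcal Mu^d_{[j,j+l+\bar n]}$ for a matrix $\mathcal M$ that depends only on the plant and on $l$.

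We claim that $\operatorname{im}\mathcal M=\B$.
The inner sums above are monic polynomials in $A$ of the degrees $\bar n-1,\dots,0$.
By controllability, the first $\bar n$ input blocks can therefore produce any initial state.
Since $q_{\bar n}=1$, the remaining $l+1$ blocks can then be chosen successively to produce any inputs.
This proves the claim.

Now $H(q\otimes I)=\sum_iq_iH^{(i)}U^\dagger=\mathcal MUU^\dagger=\mathcal M$, and hence
\[s^*\geq\min\{s_{m(l+1)+n}(\mathcal M),\,s_{ml+n}(T_-\mathcal M)\}/\nm q>0.\]
For large $N$, Lemma~\ref{lem:snr} gives Assumption~\ref{ass:snr}, $\kappa\leq\bar\kappa$, and $\delta\leq2r_z\varepsilon/s^*=O(N^{-1/2})$.
The statement on the region of attraction is Theorem~\ref{thm:opt}\,ii) with $\mu=c_2/\sqrt N$ and $c_2$ large.
\end{proof}

\section{Example: optimality of the rates}\label{sec:example}
We now show that the losses in Theorem~\ref{thm:opt} and Corollary~\ref{cor:random} are unavoidable in general.
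For $|\vartheta|\leq1/3$, consider the plant
\begin{align}\label{eq:ex}
x_{k+1}=u_{k,1},\qquad y_k=\begin{bmatrix}2(x_k+\zeta_k)\\x_k-\zeta_k\end{bmatrix},\qquad\zeta_k\coloneqq u_{k,2}+\vartheta x_k,
\end{align}
with $\mathbb U=[-1,1]^2$ and $\mathbb Y=[-2,2]\times[-1,1]$.
It is controllable and observable, with $n=l=1$ and $m=p=2$, so $pl\neq n$.
The output constraint is equivalent to $|x_k|+|\zeta_k|\leq1$.

For $x\in[0,1]$, let $\xi(x)$ be the extended state with $u_{-1}=(x,0)$ and $y_{-1}=0$.
For every $\vartheta$, it belongs to $\Bp$ and yields $x_0=x$.
The input $u_0=(0,-\vartheta)$, followed by zeros, is admissible from $\xi(1)$.
Hence $\xi(x)\in x\,\Xi_\infty$ for every $\vartheta$.

Fix an offline initial state and an offline input of length $N$ such that $|x^d_k|\leq1$, and assume that there is no online noise.
For $\bar\vartheta\in(0,1/3]$, consider two tasks:
\begin{enumerate}
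\item[(A)] satisfy the constraints from $\xi(1-\bar\vartheta/2)\in(1-\bar\vartheta/2)\Xi_\infty$;
\item[(B)] satisfy the constraints from $\xi(3/4)$ with a cost of at most $V_\infty(\xi(3/4))+\bar\vartheta$.
\end{enumerate}
A \emph{controller} is any, possibly randomized, rule that selects the input from the offline data and the past measurements.
It may know that $\vartheta\in\{-\bar\vartheta,\bar\vartheta\}$.

\begin{proposition}\label{prop:lower}
Fix one of the two tasks and any controller.
\begin{enumerate}
\item[i)] Let $\bar\vartheta=\varepsilon/\sqrt{10N}\leq1/3$. For one of the plants $\vartheta=\pm\bar\vartheta$ and some offline output noise with $\nm{H_2(\tilde w^d)-H_2(w^d)}\leq\varepsilon$, the controller fails with probability at least $1/2$.
\item[ii)] Let $\bar\vartheta=\varsigma/\sqrt{20N}\leq1/3$, and let the entries of the offline output noise be independent and Gaussian with mean zero and variance $\varsigma^2$. For one of the plants $\vartheta=\pm\bar\vartheta$, the controller fails with probability at least $1/4$.
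\end{enumerate}
\end{proposition}
\begin{proof}
We first show that no value of $u_{0,2}$ leads to success for both plants.

In Task (A), put $x=1-\bar\vartheta/2$.
Success requires $|u_{0,2}+\vartheta x|\leq\bar\vartheta/2$.
Since $x>1/2$, these intervals are disjoint for $\vartheta=\pm\bar\vartheta$.

In Task (B), the constraint requires $|\zeta_0|\leq1/4$, and the total cost is at least $f(\zeta_0)$, where
\[f(\zeta)\coloneqq(\zeta-3\vartheta/4)^2+4(3/4+\zeta)^2+(3/4-\zeta)^2.\]
On $[-1/4,1/4]$, we have $f'(\zeta)=12\zeta+9/2-3\vartheta/2\geq1$.
The value $f(-1/4)$ is attained by $\zeta_0=-1/4$, $u_{0,1}=0$, and zero inputs afterwards.
Thus $V_\infty(\xi(3/4))=f(-1/4)$, and success requires
\[u_{0,2}\in-3\vartheta/4+[-1/4,-1/4+\bar\vartheta].\]
These intervals have length $\bar\vartheta$ and are shifted against each other by $3\bar\vartheta/2$, so they are disjoint.

The offline states do not depend on $\vartheta$, and the offline outputs are $y^d_k(\vartheta)=y^d_k(0)+\vartheta x^d_k\,(2,-1)$.

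i) For both plants, choose the noise such that $y^d(0)$ is measured.
The error in the Hankel matrix has Frobenius norm at most $\bar\vartheta\sqrt{10N}=\varepsilon$.
The controller has the same information at $t=0$ for both plants.
Hence the two success probabilities sum to at most $1$.

ii) We use Le Cam's two-point argument.
The Kullback--Leibler divergence between the two distributions of the data is $10\bar\vartheta^2\sum_k(x^d_k)^2/\varsigma^2\leq1/2$.
By Pinsker's inequality, their total variation distance is at most $1/2$.
Hence the two success probabilities sum to at most $3/2$.
\end{proof}

The quantities $\phi_0$, $s^*$ (for a fixed persistently exciting input), and $\mathcal M$ depend continuously on $\vartheta$.
Therefore, the constants in Theorem~\ref{thm:opt} and Corollary~\ref{cor:random} can be chosen uniformly over the family \eqref{eq:ex}.
Moreover, for a fixed experiment and $\nu=0$, the level $\delta$ is of the order of $\varepsilon$.
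On this family, the best achievable losses in the region of attraction and in the cost are thus exactly of order $\delta$ for bounded noise.
For Gaussian noise and failure probabilities below $1/4$, they are exactly of order $N^{-1/2}$.

\begin{remark}
The logarithms in Theorems~\ref{thm:stab} and~\ref{thm:opt} also reflect a property of the plant.
Let $x_{k+1}=2x_k+u_k$, $y_k=x_k$, and $\W=[-1,1]^2$, so that $x=1$ can be held admissibly.
From $x_0=1-\mu$, every admissible input gives $x_k\geq1-2^k\mu$.
Hence even with the exact model, reaching $|x|\leq1/2$ takes at least $\log_2(1/(2\mu))$ steps.
\end{remark}

\section{Conclusion}\label{sec:concl}
For controllable and observable linear systems with compact convex constraints, we extended recursive feasibility, constraint satisfaction, and exponential stability of data-driven MPC with terminal ingredients to data with a small noise level.
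The terminal ingredients solve a Riccati equation for a known shift register, which removes the condition $pl=n$.
Neither the tolerated noise level nor the required data depend on the horizon.
As a consequence, the scheme approaches the maximal region of attraction and the optimal cost at rates that no controller can improve in general.
Sharper constants and nonconvex constraints are left for future work.

\begin{thebibliography}{99}
\small
\bibitem[Alsalti et~al.(2023)]{alsalti}
Alsalti, M., Lopez, V.G., and M\"uller, M.A. (2023). Notes on data-driven output-feedback control of linear MIMO systems. arXiv:2311.17484.

\bibitem[Berberich et~al.(2020)]{ber20}
Berberich, J., K\"ohler, J., M\"uller, M.A., and Allg\"ower, F. (2020). Robust constraint satisfaction in data-driven MPC. In \emph{Proc. IEEE Conf. Decision and Control}, 1260--1267.

\bibitem[Berberich et~al.(2021a)]{ber21a}
Berberich, J., K\"ohler, J., M\"uller, M.A., and Allg\"ower, F. (2021a). Data-driven model predictive control with stability and robustness guarantees. \emph{IEEE Trans. Automat. Control}, 66(4), 1702--1717.

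\bibitem[Berberich et~al.(2021b)]{ber21b}
Berberich, J., K\"ohler, J., M\"uller, M.A., and Allg\"ower, F. (2021b). On the design of terminal ingredients for data-driven MPC. \emph{IFAC-PapersOnLine}, 54(6), 257--263. arXiv:2101.05573.

\bibitem[Berberich et~al.(2022)]{ber22}
Berberich, J., K\"ohler, J., M\"uller, M.A., and Allg\"ower, F. (2022). Stability in data-driven MPC: an inherent robustness perspective. arXiv:2205.11859.

\bibitem[Berberich et~al.(2023)]{ber23}
Berberich, J., Iannelli, A., Padoan, A., Coulson, J., D\"orfler, F., and Allg\"ower, F. (2023). A quantitative and constructive proof of Willems' fundamental lemma and its implications. In \emph{Proc. American Control Conf.}

\bibitem[Bold et~al.(2026)]{bold}
Bold, L., Schimperna, I., Worthmann, K., and K\"ohler, J. (2026). Exponential stability of data-driven nonlinear MPC based on input/output models. arXiv:2603.16808.

\bibitem[Bongard et~al.(2021)]{bongard}
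Bongard, J., Berberich, J., K\"ohler, J., and Allg\"ower, F. (2021). Robust stability analysis of a simple data-driven model predictive control approach. arXiv:2103.00851.

\bibitem[Chisci et~al.(2001)]{chisci}
Chisci, L., Rossiter, J.A., and Zappa, G. (2001). Systems with persistent disturbances: predictive control with restricted constraints. \emph{Automatica}, 37(7), 1019--1028.

\bibitem[Coulson et~al.(2019)]{coulson}
Coulson, J., Lygeros, J., and D\"orfler, F. (2019). Data-enabled predictive control: in the shallows of the DeePC. In \emph{Proc. European Control Conf.}, 307--312.

\bibitem[Dean et~al.(2018)]{dean}
Dean, S., Tu, S., Matni, N., and Recht, B. (2018). Safely learning to control the constrained linear quadratic regulator. arXiv:1809.10121.

\bibitem[Furieri et~al.(2021)]{furieri}
Furieri, L., Guo, B., Martin, A., and Ferrari-Trecate, G. (2021). Near-optimal design of safe output feedback controllers from noisy data. arXiv:2105.10280.

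\bibitem[Gutman and Cwikel(1987)]{gutman}
Gutman, P.O. and Cwikel, M. (1987). An algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states. \emph{IEEE Trans. Automat. Control}, 32(3), 251--254.

\bibitem[Kl\"oppelt et~al.(2022)]{kloeppelt}
Kl\"oppelt, C., Berberich, J., Allg\"ower, F., and M\"uller, M.A. (2022). A novel constraint tightening approach for robust data-driven predictive control. arXiv:2203.07055.

\bibitem[Kristovi\'c et~al.(2026)]{kristovic}
Kristovi\'c, P., Joki\'c, A., and Lazar, M. (2026). Output-feedback controller synthesis for dissipativity and $H_2$ performance of autoregressive systems from noisy input-output data. arXiv:2604.01347.

\bibitem[Li et~al.(2026)]{li26}
Li, J., Shi, D., and Shi, L. (2026). DeoPC: data-enabled output-feedback predictive control for state regulation. arXiv:2611.25465.

\bibitem[Li et~al.(2024)]{li24}
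Li, L., Bisoffi, A., De~Persis, C., and Monshizadeh, N. (2024). Controller synthesis from noisy-input noisy-output data. arXiv:2402.02588.

\bibitem[O'Dwyer et~al.(2021)]{odwyer}
O'Dwyer, E., Kerrigan, E.C., Falugi, P., Zagorowska, M., and Shah, N. (2021). Data-driven predictive control with improved performance using segmented trajectories. arXiv:2108.10753.

\bibitem[O'Neill et~al.(2026)]{oneill}
O'Neill, D., Drummond, R., and Baldivieso-Monasterios, P.R. (2026). Feasibility certificates for DeePC: a set invariance approach. arXiv:2611.20220.

\bibitem[Richards and How(2006)]{richards}
Richards, A. and How, J. (2006). Robust stable model predictive control with constraint tightening. In \emph{Proc. American Control Conf.}

\bibitem[Sasfi et~al.(2026)]{sasfi}
Sasfi, A., Eising, J., and D\"orfler, F. (2026). Soft projections for robust data-driven control. arXiv:2604.00900.

\bibitem[Schulze~Darup and Cannon(2017)]{darup}
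Schulze~Darup, M. and Cannon, M. (2017). On the computation of $\lambda$-contractive sets for linear constrained systems. \emph{IEEE Trans. Automat. Control}, 62(3), 1498--1504.

\bibitem[van Wingerden et~al.(2022)]{wingerden}
van Wingerden, J.W., Mulders, S.P., Dinkla, R., Oomen, T., and Verhaegen, M. (2022). Data-enabled predictive control with instrumental variables: the direct equivalence with subspace predictive control. In \emph{Proc. IEEE Conf. Decision and Control}.

\bibitem[Wang and Angeli(2026)]{wang26}
Wang, C. and Angeli, D. (2026). Tube-based robust data-driven predictive control for linear time-invariant systems. arXiv:2604.15252.

\bibitem[Willems et~al.(2005)]{willems}
Willems, J.C., Rapisarda, P., Markovsky, I., and De~Moor, B. (2005). A note on persistency of excitation. \emph{Syst. Control Lett.}, 54, 325--329.

\bibitem[Yang and Li(2015)]{yangli}
Yang, H. and Li, S. (2015). A data-driven predictive controller design based on reduced Hankel matrix. In \emph{Proc. Asian Control Conf.}

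\bibitem[Yang et~al.(2026)]{yang26}
Yang, Z., Bai, N., Wang, P., and Shi, L. (2026). A unified framework for robust data-driven model predictive control with terminal ingredients. arXiv:2610.04900.
\end{thebibliography}

\end{document}
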